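# Memory cost of online alibis in strongly opaque discrete-event systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong current-state, initial-state and infinite-step opacity guarantee that every sensitive run of a partially observed finite automaton has an *alibi*: a non-secret run with the same observation. They do not say how to produce it. We ask how much memory a deterministic device needs to read the true run once and write the states and events of an alibi, with arbitrary delay but without revision. For every system with one of the three properties, we prove that the optimal memory after $\ell$ observable events is either $d\log_2\ell+O(1)$ bits, for an integer $d\ge0$, or $\Theta(\ell)$ bits. The integer $d$ is computable. In the linear case, so is the least possible limit superior of the number of bits per observable event. Every $d$ occurs, and $d=2^n$ occurs with $n+5$ states. Deciding whether sublinear memory suffices is EXPTIME-complete, even for systems known to be opaque. The same classification holds for writing an accepting run of a nondeterministic finite automaton in one pass. It fails if only the states of the alibi must be written.

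## 1. Introduction

Opacity expresses that an intruder who knows a system and observes some of its events cannot establish a secret. The standard state-based notions protect the state occupied at one instant [1]. Falcone and Marchand [2] introduced a strong notion that protects a window of instants. Han, Zhang, Zhang, Li and Chen [3] proposed strong current-state opacity (SCSO) and strong initial-state opacity (SISO). They verified these properties, and strong infinite-step opacity (Inf-SSO), by concurrent composition. Further verification and enforcement results appear in [4,5,6].

Each notion in [3] promises a complete innocent account of a sensitive run. Suppose that the system must actually supply this account, for instance by keeping an append-only decoy log that it completes when audited. The right entry may depend on events far in the future, so the system may have to postpone writing and remember what it has not yet explained. *How much must it remember?*

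The closest earlier work concerns games with delay. Whether bounded lookahead suffices to meet an $\omega$-regular specification is decidable [7,8], and EXPTIME-complete for deterministic safety and parity automata [9]. There are related results for buffered simulation [10] and for finite-state uniformization on finite words [11]. Filiot and Winter [12] decide, for deterministic rational specifications, whether some program with unbounded memory exists. Streaming parsers such as [13] output one prescribed run, whereas our device may choose any alibi. A constant/logarithmic/linear trichotomy is known for a different task, membership testing in sliding windows [14,15]. To our knowledge, the optimal growth of memory for producing a run has not been determined.

Our results concern deterministic one-pass devices that write both states and events, and they hold for all three notions of opacity.

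- The optimal number of memory states is either $\Theta(\ell^d)$ for a computable integer $d$, or exponential in $\ell$. In the first case, a finite memory and $d$ counters are optimal up to a constant factor (Theorem 4.1).
- The optimal exponential base, in the sense of the limit superior, is computable in exponential time (Theorem 3.1).
- We determine which degrees and bases occur, and show that the degree can be exponential in the number of states (Theorem 5.1).
- Deciding whether sublinear memory suffices is EXPTIME-complete (Theorem 5.2).

The block game of Section 3 adapts the one-block-delay games of [8,9,10,12], and our finite-memory criterion is essentially known from that literature. What we add is the weighting of blocks by growth rates, the counter game of Section 4, and the matching memory bounds.

Section 2 gives the preliminaries. Sections 3 and 4 treat linear and logarithmic memory, respectively. Section 5 studies attainable costs and complexity. Section 6 concludes with a variant for which the classification fails.

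## 2. Preliminaries

### 2.1 System model

A system is a nondeterministic finite automaton $G=(X,\Sigma,\delta,X_0)$ with observable events $\Sigma_o\subseteq\Sigma$ and secret states $X_S\subseteq X$. A *path* is a state followed by zero or more consecutive transitions, and a *run* is a path starting in $X_0$. The *observation* $P(\pi)$ of a path $\pi$ is its sequence of observable events. A path is *non-secret* if it avoids $X_S$. As in [3], $G_{dss}$ denotes the accessible part of $G$ after the secret states are deleted.

Relations are composed from left to right. We write $pr$ and $Qr$ for the images of a state $p$ and a set $Q$ under a relation $r$. The infinite repetition of a nonempty word $v$ is $v^\omega$.

### 2.2 Strong opacity and alibis

**Definition 2.1 (Strong opacity [3]).** An *alibi* of a run is a non-secret run with the same observation. Given sets $I$ and $F$, call a run *sensitive* if it starts in $I$ and ends in $F$. The requirement that every sensitive run have an alibi is

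- SCSO for $(I,F)=(X_0,X_S)$;
- SISO for $(I,F)=(X_0\cap X_S,X)$;
- Inf-SSO for $(I,F)=(X_0,X)$.

We fix one of these pairs, call $G$ *opaque* if it has the corresponding property, and exclude the trivial case with no sensitive run. All quantities below refer to the chosen pair. A state is *useful* if it lies on a sensitive run. A *history* is a prefix of a sensitive run.

Add to $G_{dss}$ a dummy state $\iota$ with an unobservable transition to each initial state, and let $Y$ be the resulting state set. We regard alibis as paths from $\iota$. If $G$ is opaque, a dummy transition exists, so the empty path at $\iota$ can also be completed to a run. For $w\in\Sigma_o^*$, put
$$R(w)=\{(p,q): \text{some path inside } Y \text{ from } p \text{ to } q \text{ has observation } w\}.$$
Then $R(uv)=R(u)R(v)$.

A set $Q\subseteq Y$ *covers* a useful state $x$ if $QR(P(\pi))\neq\emptyset$ for every path $\pi$ from $x$ to $F$. This is checked in exponential time by starting the concurrent composition of [3] at $(x,QR(\epsilon))$ and searching for a state in $F\times\{\emptyset\}$. If $G$ is opaque, then $\iota R(P(\rho))$ covers the last state of every history $\rho$.

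**Example 2.1.** For an alphabet $\Gamma$, let $G_\Gamma$ have the events $\Gamma\cup\{\sharp_0,\sharp_1\}$, all observable. We call $\sharp_0,\sharp_1$ *markers*. The states are $x_s,y_0,y_1,\top$. The first three are initial, and only $x_s$ is secret. The states $x_s$ and $\top$ have self-loops on all events. The state $y_i$ has self-loops on $\Gamma$ and a transition to $\top$ on $\sharp_i$.

Every word has a non-secret run, so $G_\Gamma$ has all three properties. However, the alibi of a run in $x_s$ cannot be started before the first marker is seen. For $\Gamma=\{a\}$, a counter records the waiting events. For $\Gamma=\{a,b\}$, one bit per event will turn out to be necessary.

### 2.3 Growth rates and games

Let $g_L(\ell)$ be the number of words of length at most $\ell$ in a language $L$. Suppose that $L\ne\emptyset$ is accepted by a trim deterministic automaton with at most $\nu$ states. Let $\lambda(L)$ be the larger of $1$ and the spectral radius of its adjacency matrix. The Jordan form and the Perron–Frobenius theorem (see [16]) give
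$$g_L(\ell)=O(\ell^\nu\lambda(L)^\ell),\qquad g_L(\ell)^{1/\ell}\to\lambda(L). \tag{1}$$

Our games are played on finite graphs by Adam, who produces the true run, and Eve, who produces the alibi. A player who cannot move loses, and Eve wins every infinite play. Such games are solvable in time polynomial in the size of the graph. Either Eve has a winning strategy that depends only on the current position, or Adam can win within a bounded number of rounds.

## 3. Alibi writers

In Sections 3 and 4, $G$ is opaque.

### 3.1 Notion of alibi writer

**Definition 3.1 (Writer).** A *writer* $W$ is a deterministic machine with a possibly infinite set of memory states. It reads the initial state of a run, then its transitions one at a time, and finally an end signal. On each input it updates its memory state and appends a finite, possibly empty, sequence of transitions to its output. Both actions depend only on the memory state and that input. For every sensitive run, the final output must be an alibi of the run.

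We denote by $N_W(\ell)$ the number of memory states reached on histories with at most $\ell$ observable events.

Thus $W$ retains $\log_2N_W(\ell)$ bits between inputs. It cannot reread its input or its output. We impose no restriction on its delay or its computing power.

The *backlog* $b(\rho)$ after a history $\rho$ is $P(\rho)$ with its first $k$ letters removed, where $k$ is the number of observable events written so far. It is empty if $k\ge|P(\rho)|$. Once the output contains $j$ observable events, let $o[j]$ be the last state of its shortest prefix with $j$ observable events. In particular, $o[0]=\iota$. Later input does not change $o[j]$.

**Lemma 3.1.** *Let $\rho$ be a history ending in $x$.*

*(i) The backlog $b(\rho)$ is determined by $x$ and the memory state after $\rho$.*

*(ii) If $P(\rho)=uu'v$ and $|b(\rho)|\le|v|$, then $p=o[|u|]$ and $p'=o[|uu'|]$ are defined, $p'\in pR(u')$, and $p'R(v)$ covers $x$.*

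*Proof.* Let $\alpha$ be the output after $\rho$. For a path $\pi$ from $x$ to $F$, let $\zeta$ be what $W$ then writes on $\pi$ and the end signal. Then $\alpha\zeta$ is a path inside $Y$, and
$$P(\alpha)P(\zeta)=P(\rho)P(\pi).$$
At least one such $\pi$ exists, and the identity holds for all of them. This gives (ii).

For (i), fix $\pi$ depending only on $x$. Then $\zeta$ is determined by $x$ and the memory state. The backlog is $P(\zeta)$ without its last $|P(\pi)|$ letters, or is empty if $P(\zeta)$ is shorter than that. ∎

### 3.2 Determining the exponential rate

The *type* of a path $\pi$ between useful states $x$ and $x'$ is $t=(x,R(P(\pi)),x')$. Let $L_t$ be the set of observations of paths of type $t$, and put $\lambda_t=\lambda(L_t)$. There are $2^{O(|X|^2)}$ types. Tracking $R(w)$ and the set of states reachable from $x$ gives a deterministic automaton for $L_t$ with at most $\nu=2^{O(|X|^2)}$ states.

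**Definition 3.2 (Block game).** Let $T$ be a set of types. In the game $\mathcal B(T)$, Adam first chooses a useful $x\in I$, giving the position $(\iota,R(\epsilon),x)$. A round from a position $(p,r,x)$ proceeds as follows.

- Adam chooses a type $(x,r',x')\in T$.
- Eve chooses $p'\in pr$ such that $p'r'$ covers $x'$.

The next position is $(p',r',x')$.

In every position $(p,r,x)$ of a play, $pr$ covers $x$. Define $\lambda_G$ as the least number $\lambda$ among $1$ and the $\lambda_t$ for which Eve wins $\mathcal B(\{t:\lambda_t>\lambda\})$. It exists because she wins $\mathcal B(\emptyset)$.

**Proposition 3.1.** *Suppose that Eve wins $\mathcal B(T)$, and let $K=\{\epsilon\}\cup\bigcup_{t\notin T}L_t$. Then some writer stores only two states and two words $u\in K\cup K\Sigma_o$ and $v\in K$, where $uv$ is its backlog.*

*Proof.* The writer cuts the input into blocks, closing a block at the first transition after which its type lies in $T$. It stores

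- the last state $p$ of its output, initially $\iota$;
- the observation $u$ of the last closed block, initially $\epsilon$;
- the first state $x$ and the observation $v$ of the open block.

The cutting rule gives the stated conditions on $u$ and $v$.

When a block closes, the writer treats its type as Adam's move at $(p,R(u),x)$ and obtains Eve's answer $p'$. It writes a path from $p$ to $p'$ with observation $u$ and opens a new block. At the end of a sensitive run, the open block leads from $x$ to $F$. Since $pR(u)$ covers $x$, we have $pR(uv)\ne\emptyset$, so the output can be completed. ∎

Conversely, Eve can imitate a writer $W$. Say that a path $\pi$ *clears* a history $\rho$ if $\rho\pi$ is a history and $|b(\rho\pi)|\le|P(\pi)|$. Eve starts with the history $\rho_0$ consisting of Adam's initial state. In round $i$ she seeks a path $\pi_i$ of Adam's type that clears $\rho_{i-1}$. She then sets $\rho_i=\rho_{i-1}\pi_i$ and answers $o[|P(\rho_{i-1})|]$. By Lemma 3.1(ii), her answers are legal as long as such paths exist.

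**Lemma 3.2.** *Let $\rho$ be a history with $h$ observable events that ends in $x$, and let $t=(x,r,x')$ be a type. If*
$$g_{L_t}(k)>(k+1)N_W(h+k), \tag{2}$$
*then some path of type $t$ with at most $k$ observable events clears $\rho$.*

*Proof.* For some $k'\le k$, the language $L_t$ has more than $N_W(h+k)$ words of length $k'$. Extend $\rho$ by one path of type $t$ for each of them. Two of these extensions reach the same memory state, so they have the same backlog by Lemma 3.1(i). Their last $k'$ observable events form different words. Hence the backlog is shorter than $k'$. ∎

**Theorem 3.1.** *Let $G$ be opaque.*

*(i) Some writer satisfies $N_W(\ell)=O(\ell^{2\nu+1}\lambda_G^\ell)$.*

*(ii) If $\lambda_G>1$, every writer satisfies $\limsup_\ell N_W(\ell)^{1/\ell}\ge\lambda_G$, and $N_W(\ell)\ge2^{\Omega(\ell)}$ for all large $\ell$.*

*(iii) The algebraic number $\lambda_G$ is computable in exponential time.*

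*Proof.* (i) Apply Proposition 3.1 to $T=\{t:\lambda_t>\lambda_G\}$, and use (1) to count the pairs $(u,v)$ with $|u|+|v|\le\ell$.

(ii) Let $T=\{t:\lambda_t\ge\lambda_G\}$. By the minimality of $\lambda_G$, Adam wins $\mathcal B(T)$, say within $m$ rounds. Suppose that $\limsup_\ell N_W(\ell)^{1/\ell}<\lambda_G$. By (1), for every $h$ and every $t\in T$, inequality (2) holds for large $k$. Eve could then imitate $W$ forever, a contradiction.

Next fix $1<\mu<\lambda_G$. For all large $k$, we have $g_{L_t}(k)>(k+1)\mu^k$ for every $t\in T$. If $N_W(mk)\le\mu^k$, then Lemma 3.2 lets Eve answer $m$ moves, since $h+k\le mk$ in each of those rounds. Hence $N_W(mk)>\mu^k$ for all large $k$. The claim follows because $N_W$ is nondecreasing.

(iii) There are exponentially many games to solve, each of exponential size. Spectral radii can be compared in time polynomial in the size of the matrices, by isolating the roots of their characteristic polynomials. ∎

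We will also use the finite-memory criterion. Let $T_\infty$ be the set of types $t$ for which $L_t$ is infinite.

**Proposition 3.2.** *The following are equivalent: (a) Eve wins $\mathcal B(T_\infty)$; (b) some writer has finite memory; (c) some writer has backlogs of bounded length.*

*Proof.* Proposition 3.1 gives (a)⇒(b), and Lemma 3.1(i) gives (b)⇒(c). Under (c), every type in $T_\infty$ has a path whose observation is longer than all backlogs. Eve can therefore imitate the writer forever. ∎

**Example 3.1.** In $G_{\{a,b\}}$, the self-loop on $a$ at $x_s$ has a type $t$ with $L_t=\{a,b\}^+$. Adam wins by playing $t$ twice, since Eve must then commit to $y_0$ or $y_1$. The only types with $\lambda_t>2$ are those of paths containing a marker. Against these, Eve wins by answering $\iota$ and then always $\top$. Hence $\lambda_G=2$.

## 4. Writers with logarithmic memory

When $\lambda_G=1$, Theorem 3.1 gives polynomially many memory states but not the optimal degree. For regular languages, the degree of polynomial growth counts independently repeatable factors [17]. We turn this idea into a game in which Eve may lag by $d$ such factors.

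### 4.1 The counter game

The *cut points* of a path are its beginning and the points just after its observable events. A *double loop* consists of two consecutive subpaths, delimited by three distinct cut points, that have the same type $(x,e,x)$ with $ee=e$.

Colour each pair of cut points by the type of the subpath between them. A monochromatic triangle is a double loop. By Ramsey's theorem, we can compute $\kappa$ such that every path between useful states with $\kappa$ observable events contains a double loop.

**Definition 4.1 (Counter game).** Let $d\ge0$. In the game $\mathcal C_d$, Adam first chooses a useful $x_0\in I$. Put $q_0=\iota$, $v_0=\epsilon$ and $e_0=r_0=R(\epsilon)$. Round $i\ge1$ proceeds as follows.

- Adam chooses a path $\pi_i$ from $x_{i-1}$ to a useful state $x_i$, with observation $u_i$, and a cycle $\gamma_i$ at $x_i$, with observation $v_i$. He must ensure that $1\le|v_i|\le\kappa$, that $e_i=R(v_i)$ is idempotent, and that
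$$u_i\text{ is not a prefix of }v_{i-1}^\omega\quad\text{if } i\ge2. \tag{3}$$
 Put $r_i=e_{i-1}R(u_i)e_i$.
- If $i\le d$, Eve passes. Otherwise, with $j=i-d$, she must choose $q_j\in q_{j-1}r_j$ such that
$$q_je_jr_{j+1}\cdots r_i\ \text{ covers }x_i. \tag{4}$$

For $i\le d$, condition (4) holds with $j=0$ by opacity.

The game has finitely many positions. After round $i$, its future depends only on $q_j$ and the triples $(x_k,v_k,r_k)$ for $j\le k\le i$, where $j=\max(0,i-d)$. Whether Adam can realize a given next triple is decidable, because all conditions on his path are regular conditions on its observation. Thus $\mathcal C_d$ can be constructed and solved.

### 4.2 Determining the number of counters

**Proposition 4.1.** *If Eve wins $\mathcal C_d$, then some writer stores only a finite amount of data and $d$ counters, each bounded by the number of observable events read. In particular, $N_W(\ell)=O(\ell^d)$.*

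*Proof.* **Parsing the input.** The writer divides the input into phases, with phase $i$ beginning at $x_{i-1}$. A phase has two stages, the first of which is skipped when $i=1$.

1. Read until the observation of the phase ceases to be a prefix of $v_{i-1}^\omega$. Count the number $n_{i-1}\ge0$ of complete copies of $v_{i-1}$ read.
2. Continue until the path read in this stage ends with a double loop, breaking ties by a fixed rule.

The second stage contains at most $\kappa$ observable events. To carry it out, it suffices to store these events and the states at the cut points.

Write the phase as $\pi_i\gamma_i'\gamma_i$, where $\gamma_i'\gamma_i$ is the double loop. Let $u_i,v_i',v_i$ be the three observations, so that $R(v_i')=R(v_i)=e_i$. The first stage ensures (3). Hence $(\pi_i,\gamma_i)$ is a legal move of Adam, and the writer passes it to Eve's positional winning strategy.

With $n_0=0$, we have $u_i=v_{i-1}^{n_{i-1}}u_i'$, where $|u_i'|\le2\kappa$. The word $s_i=v_{i-1}u_i'v_i'$ has bounded length and satisfies $R(s_i)=r_i$. The observation after $i$ phases is
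$$s_1v_1^{n_1}s_2v_2^{n_2}\cdots s_iv_i. \tag{5}$$

**Writing the alibi.** Put $z_0=\iota$. When Eve chooses $q_j$, the writer selects a state $z_j$ with
$$(z_{j-1},z_j)\in r_j,\qquad (z_j,z_j)\in e_j,\qquad (z_j,q_j)\in e_j. \tag{6}$$
Such a state exists. By induction, $(z_{j-1},q_j)\in e_{j-1}r_j=r_j=r_je_j^{|Y|}$. So there are states $p_0,\dots,p_{|Y|}=q_j$ with $(z_{j-1},p_0)\in r_j$ and with consecutive states related by $e_j$. Two of them coincide, and this repeated state satisfies (6).

The writer now writes a path from $z_{j-1}$ to $z_j$ with observation $s_j$, followed by $n_j$ cycles at $z_j$ with observation $v_j$. If $d\ge1$, it already knows $n_j$, since phase $j+1$ is complete. If $d=0$, it writes the cycles one by one as the copies of $v_j$ arrive, and needs no counter.

During phase $i+1$, the writer therefore keeps only the counters $n_k$ with $\max(0,i-d)<k\le i$. There are at most $d$ of them. All its other data range over a finite set.

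**Finishing.** Suppose that a sensitive run ends after $i$ complete phases and a further path from $x_i$ to $F$ with observation $w$. Let $j=\max(0,i-d)$. The output ends in $z_j$. By (5) and idempotence, the backlog $b$ satisfies
$$R(b)=e_jr_{j+1}\cdots r_iR(w).$$
Since $(z_j,q_j)\in e_j$, we have $z_je_j\supseteq q_je_j$. Thus (4) gives $z_jR(b)\ne\emptyset$, and the writer can complete the alibi. ∎

**Proposition 4.2.** *If Adam wins $\mathcal C_d$, then every writer satisfies $N_W(\ell)=\Omega(\ell^{d+1})$.*

*Proof.* Fix a strategy with which Adam wins within $m$ rounds, including the concrete paths and cycles that he uses. Eve has finitely many choices, so there are finitely many plays. Let $c$ bound $|u_iv_i|$ in all of them, and write $w_i=u_iv_i$.

**Imitating the writer.** For each $\mathbf n=(n_1,\dots,n_m)\in\{1,\dots,M\}^m$, we construct a play against this strategy. When Adam plays $(\pi_i,\gamma_i)$, feed $\pi_i\gamma_i^{1+n_i}$ to $W$. The resulting history $\rho_i$ has observation
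$$w_1v_1^{n_1}\cdots w_iv_i^{n_i},$$
of length at most $cm(M+1)$. In a round $i>d$, put $j=i-d$ and test whether
$$|b(\rho_i)|\le|v_j^{n_j}w_{j+1}\cdots w_iv_i^{n_i}|. \tag{7}$$
If so, Eve answers $q_j=o[|w_1v_1^{n_1}\cdots w_j|]$. This is legal by Lemma 3.1(ii). Indeed, the observation between $q_{j-1}$ and $q_j$ has relation $r_j$, and the word on the right of (7) has relation $e_jr_{j+1}\cdots r_i$.

Since Adam wins, (7) fails in some round $i$ with $d<i\le m$. Take the first such round. Then
$$b(\rho_i)=\beta\,v_j^{n_j}w_{j+1}\cdots w_iv_i^{n_i} \tag{8}$$
for some word $\beta$. If $j=1$, then $\beta$ is a suffix of $w_1$. If $j\ge2$, the previous test succeeded, so $\beta$ is a suffix of $v_{j-1}^{n_{j-1}}w_j$. Hence one of the following holds:

- $\beta=\beta_0$, where $\beta_0$ is a suffix of $w_j$;
- $j\ge2$ and $\beta=\beta_0v_{j-1}^aw_j$, where $\beta_0$ is a suffix of $v_{j-1}$ and $a\ge0$.

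Let the *shape* of $\mathbf n$ consist of the round $i$, Adam's moves so far, the applicable case, and $\beta_0$. The number of shapes is bounded by a constant $C$ independent of $M$.

**Decoding the backlog.** The shape and the backlog determine $n_j,\dots,n_i$. To see this, suppose that $w$ is not a prefix of $v^\omega$. For any word beginning with $v^nw$, its longest common prefix with $v^\omega$ has length $n|v|$ plus a constant depending only on $v$ and $w$. This determines $n$. By (3), we can therefore remove $\beta_0$ from (8) and read off the exponents from left to right, including $a$ if it is present. The last exponent is determined by the remaining length.

Consequently, $\mathbf n$ is determined by its shape, the backlog (8), and its other $m-d-1$ coordinates. By Lemma 3.1(i), at most $|X|N_W(cm(M+1))$ backlogs occur. Therefore
$$M^m\le C\,|X|\,N_W(cm(M+1))\,M^{m-d-1}.$$
This holds for every $M\ge1$, which proves the claim. ∎

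We can now state the main result.

**Theorem 4.1.** *Let $G$ be SCSO, SISO or Inf-SSO, with at least one sensitive run. For the corresponding writers, exactly one of the following holds.*

*(i) $\lambda_G=1$, and there is an integer $0\le d_G\le2^{O(|X|^2)}$ such that some writer has $N_W(\ell)=O(\ell^{d_G})$ and every writer has $N_W(\ell)=\Omega(\ell^{d_G})$. The optimal memory is $d_G\log_2\ell+O(1)$ bits.*

*(ii) $\lambda_G>1$, the optimal memory is $\Theta(\ell)$ bits, and*
$$\min_W\ \limsup_{\ell\to\infty}\frac{\log_2N_W(\ell)}{\ell}=\log_2\lambda_G.$$

*The case, its parameter, and a writer attaining the bound are computable from $G$.*

*Proof.* Case (ii) is Theorem 3.1. If $\lambda_G=1$, that theorem gives a writer with $O(\ell^{2\nu+1})$ memory states. By Proposition 4.2, Eve then wins $\mathcal C_{2\nu+1}$.

Let $d_G$ be the least $d$ for which she wins $\mathcal C_d$. Proposition 4.1 gives the upper bound. If $d_G\ge1$, Proposition 4.2 applied to $\mathcal C_{d_G-1}$ gives the lower bound. For $d_G=0$ the lower bound is trivial. All the games and constructions are effective. ∎

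**Example 4.1.** In $G_{\{a\}}$, Adam wins $\mathcal C_0$ by playing the self-loop on $a$ at $x_s$. In $\mathcal C_1$, condition (3) forces a marker to occur within his first two moves. Eve thus sees the first marker before she commits, and wins. Hence $d_G=1$.

**Corollary 4.1.** *Let $A$ be a nondeterministic finite automaton with nonempty language. The optimal memory of a deterministic one-pass machine that reads an accepted word and writes the transitions of an accepting run is either $d\log_2\ell+O(1)$ bits, for a computable integer $d\ge0$, or $\Theta(\ell)$ bits.*

*Proof.* Take the disjoint union of $A$ and an equivalent deterministic automaton $D$, with all events observable. A new event leads from the accepting states of $D$ to a new state, which is the only secret one. The same event leads from the accepting states of $A$ to a new non-secret state.

This system is SCSO. Its sensitive runs correspond to the accepted words, and their alibis to the accepting runs of $A$. Simulating $D$ multiplies the number of memory states by a constant, so Theorem 4.1 applies. ∎

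## 5. Attainable costs and complexity

We extend the system $G_\Gamma$ of Example 2.1 by an automaton $H$ of new non-secret states, one of them initial, whose transitions lead into $H$ or to $\top$. The result still has all three opacity properties. A run that does not start in $x_s$ is its own alibi and can be copied. So for each of the three notions, the task is to read an arbitrary word generated in $x_s$ and write a non-secret run for it.

### 5.1 Attainable costs

**Theorem 5.1.** *For each of the three notions, the following hold.*

*(i) Every integer $d\ge0$ occurs as $d_G$.*

*(ii) The values of $\lambda_G$ are exactly the spectral radii $\ge1$ of nonnegative integer matrices.*

*(iii) For every $n\ge1$, some system with $n+5$ states has $d_G=2^n$.*

*Proof.* Let $K\subseteq\Gamma^*$ be nonempty, regular and prefix-closed. Let $H$ have no marker transitions, and suppose that a word of $\Gamma^*$ can lead from its initial state to $\top$ exactly when it is outside $K$. For example, take a trim deterministic automaton for $K$ and send its missing $\Gamma$-transitions to $\top$.

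For $w\in K$, the only non-secret run with observation $w\sharp_i$ starts in $y_i$. No writer can therefore have written anything after $w$, and Lemma 3.1(i) gives $N_W(\ell)\ge g_K(\ell)$. Conversely, a writer can store the input while it lies in $K$. When the input leaves $K$, it writes a run to $\top$ and follows the input from there. If the input ends earlier, it uses $y_0$. The optimum is thus $\Theta(g_K(\ell))$.

For (i), take $K=a_1^*\cdots a_d^*$. For (ii), take the edge sequences of walks in the multigraph of the given matrix. No other values occur, by the definition of $\lambda_G$.

For (iii), we use the "bad pairs" of Klein and Zimmermann [9], with an extra neutral letter. Let $\Gamma=\{0,1,\dots,n\}$. The automaton $H$ has an initial state $h_0$ with self-loops on $\Gamma$. For $1\le j\le n$, it has transitions $h_0\xrightarrow{j}h_j\xrightarrow{j}\top$ and self-loops at $h_j$ on the letters smaller than $j$.

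Here $K$ consists of the words in which any two equal nonzero letters are separated by a larger letter. The largest nonzero letter of such a word occurs once, so by induction the word has at most $2^n-1$ nonzero letters. The recursion $w_1=1$, $w_j=w_{j-1}\,j\,w_{j-1}$ attains this bound. Zeros can be inserted freely into the at most $2^n$ gaps, so $g_K(\ell)=\Theta(\ell^{2^n})$. ∎

### 5.2 Deciding whether small memory suffices

We use the following known result. Let $A$ be a complete deterministic automaton over $\Gamma_I\times\Gamma_O$, with a set of safe states containing the initial state. Player I produces an infinite word over $\Gamma_I$. With *lookahead* $k$, Player O chooses her $i$th letter of $\Gamma_O$ after seeing his first $i+k$ letters. She wins if the run of $A$ stays safe. Deciding whether she wins for some $k$ is EXPTIME-hard. This is [9, Theorem 4.3], together with the sufficiency of constant lookahead [8,9].

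**Theorem 5.2.** *For each of the three notions, it is EXPTIME-complete to decide whether an opaque system has a writer using $o(\ell)$ bits. It is EXPTIME-hard even to distinguish systems with a finite-memory writer from systems requiring $\Omega(\ell)$ bits, when all events are observable and one state is secret.*

*Proof.* Membership follows from Theorem 3.1.

For hardness, take $A$ as above and put $\Gamma=\Gamma_I\times\{0,1\}$. Let $H$ consist of the safe states of $A$, with the same initial state. Whenever $A$ has a transition $p\xrightarrow{(a,b)}q$ between safe states, give $H$ transitions from $p$ to $q$ on $(a,0)$ and $(a,1)$. Both markers lead from every state of $H$ to $\top$.

Suppose that Player O wins with lookahead $k$. A writer can follow her strategy in $H$ with backlog at most $k$. At the first marker or at the end signal, it obtains her outstanding answers by supplying $k$ arbitrary further letters to the strategy. After a marker it continues in $\top$. By Proposition 3.2, finite memory suffices.

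Conversely, suppose that $\lambda_G=1$. We claim that every infinite $L_t$ has $\lambda_t>1$. If $L_t$ contains a word with a marker, it contains all extensions of that word. Otherwise it contains arbitrarily long words over $\Gamma$, and their second components can be changed freely. This proves the claim. Hence Eve wins $\mathcal B(T_\infty)$, and some writer has backlogs of length at most some $k$.

Feed this writer the letters $(a,0)$ corresponding to Player I's word, along the run in $x_s$. Its output cannot start in $y_0$ or $y_1$, because the input could continue with the opposite marker. The output therefore follows $H$, and its $i$th observable transition is written once $i+k$ letters have been read. Player O chooses a letter of $\Gamma_O$ witnessing that transition, and so wins with lookahead $k$.

Thus, if Player O loses for every $k$, then $\lambda_G>1$ and linear memory is required. ∎

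**Remark 5.1.** The three opacity properties can be verified in polynomial space by searching the concurrent composition on the fly. Unless PSPACE equals EXPTIME, deciding whether alibis can be written with small memory is harder than deciding whether they exist.

## 6. Concluding remarks

For a strongly opaque system, the optimal memory for writing alibis is either that of a computable number of counters or linear. The proof uses that an alibi is a run, so that it records events as well as states. This assumption cannot be dropped.

**Proposition 6.1.** *If a writer need only output the state sequence of an alibi, then there is an SCSO system for which $\Omega(\sqrt\ell)$ bits are necessary and $O(\sqrt\ell\log\ell)$ bits suffice.*

*Proof.* In a word over $\{0,1,c\}$, call the bits between two consecutive occurrences of $c$ a *field*. Let $A$ be the union of two automata.

- The first has accepting states $f$ and $f'$, with $f$ initial. Bits always lead to $f$, and $c$ always leads to $f'$.
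- The second has an initial state $h$ and an accepting state $h''$, both with self-loops on $0,1,c$, and a transition $h\xrightarrow{c}h'$. From each of $h',h_0,h_1$, a bit $b$ leads to $h_b$, and $c$ leads to $h''$.

Besides the length of the word, an accepting state sequence records either all positions of $c$, or the position and content of one field.

The system has all events observable and contains two copies of $A$. The accepting states of copy $i\in\{0,1\}$ lead on $\sharp_i$ to a non-secret dead end. A further initial state has self-loops on $0,1,c$ and leads on either marker to the only secret state, also a dead end. The system is SCSO, and nothing can be written before the marker arrives.

For the lower bound, take a random word $cB_1c\cdots B_kc$. The fields are independent, each has length $k$ or $k+1$ with equal probability, and their bits are uniform. A fixed accepting state sequence is correct with probability at most $2^{-k}$, since it prescribes either all field lengths or all bits of one field. The memory state determines the output on $\sharp_0$ and the end signal. Hence $N_W((k+1)^2)\ge2^k$.

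For the upper bound, store the current length, the positions of $c$, and, while reading the $j$th field, its first $j$ bits. Once some $j$th field closes with length at most $j$, retain only that field, its position and the current length. Until then the $j$th completed field is longer than $j$, so there are $O(\sqrt\ell)$ fields. This uses $O(\sqrt\ell\log\ell)$ bits, and the stored data always determine an accepting state sequence. ∎

The exact complexity of computing $d_G$, and a classification of the state-only variant, remain open.
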